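# The Condition Number of Filtered Randomized Low-rank Preconditioners with Oversampled Gaussian Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Jiang, Ng, Ciaramella and Yin precondition a symmetric positive definite matrix of order $n$ with a subspace extracted from filtered random sketches. Their condition-number estimate is an upper bound that requires an almost invariant subspace. We determine the condition number itself, with leading constant one, for Gaussian sketches and fixed filters that do not vanish on the spectrum. Two explicit semidefinite programs predict the extreme preconditioned eigenvalues $t_-$ and $t_+$. With probability at least $1-1/n$, the condition number equals $t_+/t_-$ up to a relative error $O(\rho^{-4}\sqrt{t_+}\,(\log^3n/\ell_0)^{1/4})$, whenever this quantity is small. Here $\ell_0$ is the smallest sketch size and $\rho$ is an explicit measure of oversampling. No spectral gap or subspace accuracy is assumed, and the error depends on the spectrum only through $\rho$ and $t_+$. We also sharpen the original estimate under its own hypotheses, and we identify the Chebyshev amplification that is necessary and sufficient under an oversampling condition.

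**Keywords:** Chebyshev filtering; randomized preconditioning; condition number; semidefinite programming; free probability

## 1 Introduction

Consider a linear system $Ax=d$ with $A\in\mathbb R^{n\times n}$ symmetric positive definite (SPD). With an SPD preconditioner $P$, the conjugate gradient iterates satisfy [1]

$$\|x-x_j\|_A\le 2\Big(\frac{\sqrt{\kappa_P}-1}{\sqrt{\kappa_P}+1}\Big)^j\|x-x_0\|_A,\qquad \kappa_P=\kappa_2(P^{-1/2}AP^{-1/2}).$$

Extremal eigenvalues can be treated by deflation [2], and Chebyshev filters provide suitable subspaces [3]. Dong et al. [4] apply such filters to random test matrices. If $\hat\Pi$ is the orthogonal projector onto the resulting subspace $\mathcal S$ and $\alpha>0$, their preconditioner is

$$P=\hat\Pi A\hat\Pi+\alpha(I-\hat\Pi).\tag{1}$$

Our $A$ stands for their shifted or Jacobi-scaled matrix.

The main estimate of that paper [4, Theorem 14] reads as follows. Let $\Pi$ project onto an extremal invariant subspace, and let $\alpha$ and the remaining eigenvalues lie in $[a,b]$. Let $\gamma$ be the minimum of $\alpha$ and the captured eigenvalues, and put $s=\|\Pi-\hat\Pi\|$. Then

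$$\kappa_P\le\frac{1+\tau}{1-\tau}\,\frac ba\qquad\text{if}\qquad\tau:=\frac{\alpha+2\|A\|}{\gamma}\,s<1.\tag{2}$$

When the smallest eigenvalue is captured, this requires $s<1/(2\kappa_2(A))$. Moreover, $s=1$ when the two ranks differ, so (2) does not apply if the oversampled directions are retained.

Related perturbation results exist for other spectral preconditioners [5–7]. The closest is due to Kahl and Rittich [8], who control deflated conjugate gradients through $s\sqrt{\kappa_2(A)}$. For randomized preconditioners aimed at large eigenvalues, upper bounds on the condition number are proved in [9, 10].

Sharp results in randomized linear algebra concern other quantities. They include worst-case approximation errors [11, 12], the expected residual projector [13], asymptotic approximation errors with polynomial filters [14], and the distribution of the largest principal angle [15]. These do not determine $\kappa_P$, which also depends on how $A$ couples $\mathcal S$ with $\mathcal S^\perp$.

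Our main result, Theorem 10, accounts for this coupling. Take one sketch $\mathcal S=\operatorname{range}(f(A)\Omega)$ with $\ell$ Gaussian columns. Let $\Lambda$ contain the eigenvalues of $A$, assume that $F=|f(\Lambda)|$ is nonsingular, and let $\mathbf 1$ be the all-ones vector. Define $t_-$ and $t_+$ as the infimum and supremum of

$$\mathcal R(Y,Z)=\frac{\langle Y+Z,\Lambda(Y+Z)\rangle}{\langle Y,\Lambda Y\rangle+\alpha\|Z\|_F^2}\tag{3}$$

over nonzero pairs of matrices with $n$ rows such that

$$\|\mathbf 1^\top F^{-1}Y\|^2\ge(n-\ell)\|F^{-1}Y\|_F^2,\qquad \|\mathbf 1^\top FZ\|^2\ge\ell\|FZ\|_F^2,\qquad\langle Y,Z\rangle=0.\tag{4}$$

If $\ell/\log^3n\to\infty$, the oversampling ratio $\rho$ of Section 2.1 is bounded below, and $t_+$ is bounded, then

$$\kappa_P=(1+o(1))\,t_+/t_-$$

with high probability, however large $\kappa_2(A)$ and $\kappa_P$ are. The theorem is nonasymptotic, covers several sketches with different filters, and holds for all $\alpha$ simultaneously. For arbitrary subspaces, Proposition 7 sharpens (2) and gives a bound with no smallness hypothesis.

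The probabilistic input is the comparison of Gaussian matrices with free operators in [16, 17], used through the linearization idea of [18]. Qualitative convergence of rational expressions to their free counterparts is known [19]. Variational formulas for free spectral edges go back to Lehner [20]; see also [21]. The two inequalities in (4) are analogous to the cones in Gordon's escape theorem [22]. The contributions here are the joint description of a subspace and its complement (Theorem 5) and a relative error bound that is uniform over ill-conditioned spectra.

Section 2 fixes notation and prepares the probabilistic tool. Section 3 studies a deterministic model of the filtered subspace. Section 4 contains the condition-number results, Section 5 discusses the parameters of the method, and Section 6 concludes.

## 2 Preliminaries and notation

Unmarked norms are Euclidean or operator norms, and matrices carry the Frobenius inner product. The letters $C,C_1$ denote absolute constants, and $C$ may change between statements.

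### 2.1 Filtered sketches and the oversampling ratio

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $A$. Fix real filters $f_1,\dots,f_J$ that do not vanish at any eigenvalue. Let $\Omega_q\in\mathbb R^{n\times\ell_q}$ be independent standard Gaussian matrices, with $\ell=\sum_q\ell_q<n$ and $\ell_0=\min_q\ell_q\ge1$. The filtered subspace is

$$\mathcal S=\operatorname{range}\,[f_1(A)\Omega_1,\dots,f_J(A)\Omega_J].$$

By orthogonal invariance of each $\Omega_q$, we may take $A=\Lambda$ and replace $f_q(A)$ by $F_q=\operatorname{diag}(f_{q,i})$, where $f_{q,i}=|f_q(\lambda_i)|$. Then $\mathcal S$ is the range of $T=[F_1\Omega_1,\dots,F_J\Omega_J]$, which has full column rank almost surely.

The function $x\mapsto\sum_i\log(1+\sum_qe^{x_q}f_{q,i}^2)-\sum_q\ell_qx_q$ is strictly convex, and it is coercive because $\ell<n$. Its minimizer gives unique numbers $\eta_q=e^{x_q}$ for which

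$$V=\Big(I+\sum_q\eta_qF_q^2\Big)^{-1},\qquad W_q=\eta_qF_q^2V,\qquad\operatorname{tr}W_q=\ell_q.$$

Write $V_i$ for the diagonal entries of $V$, and put $W=\sum_qW_q=I-V$. For $J=1$, the matrix $V$ is the approximation of $\mathbb E(I-\hat\Pi)$ found in [13]. Set

$$G=\big[\ell_1^{-1/2}W_1^{1/2}\Omega_1,\dots,\ell_J^{-1/2}W_J^{1/2}\Omega_J\big],\qquad K=\begin{bmatrix}V&G\\G^\top&0\end{bmatrix}.$$

The matrix $V^{-1/2}G$ is $T$ with rescaled columns. Block inversion therefore gives

$$I-\hat\Pi=V^{1/2}(K^{-1})_{11}V^{1/2}.\tag{5}$$

A prime marks the same objects for the filters $\Lambda^{1/2}F_q$ and the same $\Omega_q$. Thus $\hat\Pi'$ projects onto $\Lambda^{1/2}\mathcal S$. We define the *oversampling ratio* $\rho\in(0,1)$ and two spectral scales by

$$\rho=\min_q\frac{\min\{\operatorname{tr}(W_qV),\operatorname{tr}(W_q'V')\}}{\ell_q},\qquad\bar a=\min_i\frac{\lambda_i}{V_i},\qquad\bar b=\max_i\lambda_iV_i.$$

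Section 5.1 gives simple conditions for $\rho\ge1/4$.

### 2.2 Gaussian matrices and their free models

Let $X=X_0+\sum_kg_kX_k$, with symmetric $X_k\in\mathbb R^{N\times N}$ and independent standard Gaussians $g_k$. Consider the Hilbert space whose orthonormal basis consists of the finite words in the letters $k$, including the empty word. Let $l_k$ prepend the letter $k$. The *free model* of $X$ is

$$X_{\rm free}=X_0\otimes I+\sum_kX_k\otimes(l_k+l_k^*).$$

Put $\sigma(X)^2=\|\mathbb E(X-X_0)^2\|$, and let $v(X)^2$ be the norm of the covariance matrix of the entries of $X$. We use the following two-sided bound of Bandeira, Cipolloni, Schröder and van Handel [17], with their parameter $\sigma_*(X)$ replaced by its upper bound $v(X)$.

**Lemma 1** *For $N\ge2$ and $t\ge0$, with probability at least $1-e^{-t^2}$, the Hausdorff distance between the spectra of $X$ and $X_{\rm free}$ is at most*

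$$C\sqrt{v(X)\sigma(X)}\,(\log N)^{3/4}+Cv(X)\,t.$$

We need a version for expressions containing an inverse. Let $\delta=C_1(\log^3n/\ell_0)^{1/4}$, with $C_1\ge2$ sufficiently large.

**Lemma 2** *Let $X$ have order at most $4n$, with $\sigma(X)\le1$, $v(X)\le2/\sqrt{\ell_0}$ and $\|X_{\rm free}^{-1}\|\le M$, where $1\le M\le1/(16\delta)$. Let $B_0(\varphi)$ and $B(\varphi)$ be deterministic matrices of norm at most one that are 1-Lipschitz in $\varphi\in[0,\pi/2]$, with $B_0$ symmetric of order at most $3n$. Put $\Psi=B_0+BX^{-1}B^\top$, and define $\Psi_{\rm free}$ in the same way from $X_{\rm free}$. With probability at least $1-1/(2n)$, the matrix $X$ is invertible and*

$$\big|\|\Psi\|-\|\Psi_{\rm free}\|\big|\le40M^2\delta\qquad\text{for all }\varphi.$$

*Proof* The matrix

$$L(\xi,\varphi)=\begin{bmatrix}\xi I-B_0&B\\B^\top&X\end{bmatrix}$$

has the same parameters $\sigma$ and $v$ as $X$. Cover $[-3M,3M]\times[0,\pi/2]$ by a grid of mesh at most $\delta$. Since $16M\delta\le1$ and $\delta^{-2}\le n$, at most $(n+2)^2$ points suffice. Apply Lemma 1 to $X$ and to $L$ at each grid point, with $t^2$ a large multiple of $\log n$. With probability at least $1-1/(2n)$, all these Hausdorff distances are at most $\delta$.

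On this event $\|X^{-1}\|\le2M$, so both $\Psi$ and $\Psi_{\rm free}$ have spectrum in $[-3M,3M]$. Moving to the nearest grid point changes $L$ by at most $3\delta/2$ in either model. Hence, on the whole rectangle,

$$|\operatorname{dist}(0,\operatorname{spec}L)-\operatorname{dist}(0,\operatorname{spec}L_{\rm free})|\le4\delta.\tag{6}$$

In either model, $L$ is invertible exactly when $\xi\notin\operatorname{spec}\Psi$, and then

$$L^{-1}=\begin{bmatrix}I\\-X^{-1}B^\top\end{bmatrix}(\xi-\Psi)^{-1}\begin{bmatrix}I&-BX^{-1}\end{bmatrix}+\begin{bmatrix}0&0\\0&X^{-1}\end{bmatrix}.$$

Suppose that $\xi$ belongs to the spectrum of one of $\Psi,\Psi_{\rm free}$ and has distance $e>0$ from the spectrum of the other. By (6) and the last identity, $1/(4\delta)\le5M^2/e+2M$. Since $2M\le1/(8\delta)$, we obtain $e\le40M^2\delta$. Both operators are self-adjoint, so their norms differ by at most this amount. □

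## 3 A deterministic model of the filtered subspace

In this section $T$, $G$, $K$, $\mathcal S$ and $\hat\Pi$ refer to the free model. All operators are real, so we work with real vectors.

### 3.1 Construction and stability

Number the sketch columns by $j=1,\dots,\ell$, so that the letters are the pairs $(i,j)$. Basis vectors of the domain of $T$ are *column vertices* $(j,w)$, where $w$ is a word. Such a vertex has type $q$ if column $j$ belongs to $\Omega_q$. Basis vectors of the target space are *row vertices* $(i,w)$, of type $i$.

Declare $(i,(i,j)w)$ to be a child of the column vertex $(j,w)$, and $(j,(i,j)w)$ to be a child of the row vertex $(i,w)$. This defines a forest with the following properties.

- Each column vertex has $n$ children, one of each row type.
- Each row vertex has $\ell_q$ children of column type $q$, for every $q$.
- Roots of every type occur, since the empty word gives roots.

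By the definition of the free model, $T$ is the weighted adjacency operator from column vertices to row vertices. An edge between types $q$ and $i$ has weight $f_{q,i}$. For $G$ the weight is $((W_q)_{ii}/\ell_q)^{1/2}$. A diagonal $n\times n$ matrix acts at a row vertex of type $i$ through its $i$th entry.

**Lemma 3** *The following hold in the free model, and also for the primed objects.*

*(a) $\|Gu\|\ge\frac\rho2\|u\|$ for all $u$.*

*(b) $\|p\|^2\le\frac5\rho\|V^{1/2}p\|^2$ for all $p\in\ker G^*$.*

*(c) $\|K^{-1}\|\le30\rho^{-2}$.*

*(d) $\|(I-\hat\Pi)e_r\|^2\ge V_i$ for the basis vector $e_r$ of any row root of type $i$.*

*Proof* Split $G=G_\downarrow+G_\uparrow$, where $G_\downarrow$ sends a column vertex to its children and $G_\uparrow$ sends it to its parent. Different vertices have disjoint sets of children, so

$$G_\downarrow^*G_\downarrow=I,\qquad G_\uparrow G_\uparrow^*=W,\qquad G_\downarrow^*VG_\downarrow\succeq\rho I.$$

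For $u\ne0$ put $\rho_u=\|V^{1/2}G_\downarrow u\|^2/\|u\|^2\ge\rho$. Then

$$\|G_\uparrow^*G_\downarrow u\|=\|W^{1/2}G_\downarrow u\|=\sqrt{1-\rho_u}\,\|u\|\le(1-\rho_u/2)\|u\|.$$

It follows that $\|u\|\|Gu\|\ge\langle G_\downarrow u,Gu\rangle\ge\frac\rho2\|u\|^2$, which proves (a).

For (b), let $u=G_\downarrow^*p=-G_\uparrow^*p$, so that $\|u\|=\|W^{1/2}p\|$. If $u\neq0$, then

$$\|u\|^2=\langle G_\downarrow u,(W+V)p\rangle\le(1-\rho_u/2)\|u\|^2+\sqrt{\rho_u}\,\|u\|\,\|V^{1/2}p\|.$$

In all cases $\|W^{1/2}p\|^2\le\frac4\rho\|V^{1/2}p\|^2$, and (b) follows from $W+V=I$.

Part (c) follows by the usual saddle-point argument [23]. Suppose $Vp+Gu=g$ and $G^*p=h$, with $\|g\|,\|h\|\le1$. Write $p=p_0+p_1$, where $p_0\in\ker G^*$ and $p_1\in\operatorname{range}G$. By (a), $\|p_1\|\le2/\rho$. Pairing the first equation with $p_0$ and using (b) gives

$$\|V^{1/2}p_0\|\le\sqrt{5/\rho}+2/\rho\le5/\rho.$$

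Hence $\|p\|\le14\rho^{-2}$ by (b), and $\|u\|\le\frac2\rho(1+\frac7\rho)\le16\rho^{-2}$ by (a). Since $K$ is self-adjoint, (c) follows.

For (d), define $z$ on the tree of $r$, starting from $z(r)=1$. If a row vertex $r''$ has type $j$, its parent has type $q$, and its grandparent $r'$ has type $k$, put

$$z(r'')=-\frac{\eta_q}{\ell_q}f_{q,j}V_jf_{q,k}\,z(r').$$

Since $\operatorname{tr}W_q=\ell_q$, the function $T^*z$ vanishes at every column vertex. Moreover,

$$1+\sum_q\ell_q\sum_j\Big(\frac{\eta_q}{\ell_q}f_{q,j}V_jf_{q,k}\Big)^2\frac1{V_j}=1+\sum_q\eta_qf_{q,k}^2=\frac1{V_k}.$$

By induction on the depth, the sum of $z^2$ over $r'$ and its descendants up to any finite depth is at most $z(r')^2/V_k$. Thus $z\in\mathcal S^\perp$ and $\|z\|^2\le1/V_i$. Finally, $\|(I-\hat\Pi)e_r\|\ge z(r)/\|z\|$. □

By (a), $T$ is bounded below. Consequently $\mathcal S$ is closed, $T^*$ is onto, and (5) remains valid in the free model.

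### 3.2 Quadratic forms on the subspace and its complement

We now reduce the pair $(\mathcal S,\mathcal S^\perp)$ to finitely many constraints.

**Definition 4** A pair $Y,Z\in\mathbb R^{n\times N}$, with $N$ arbitrary, is *admissible* if the following holds. The column indices split into groups $\mathcal I_1,\dots,\mathcal I_J$, and there are $u_q\in\mathbb R^N$ supported on $\mathcal I_q$ and $E_q\in\mathbb R^{n\times N}$ such that

$$Y=\sum_qY_q,\qquad Y_q=F_q(\mathbf 1u_q^\top+E_q),$$

and, for every $q$,

$$\|E_q\|_F^2\le\ell_q\|u_q\|^2,\qquad\ell_q\|F_qZ\|_F^2\le\|\mathbf 1^\top F_qZ_{\mathcal I_q}\|^2,\qquad\langle Y_q,Z\rangle=0.\tag{7}$$

Here $Z_{\mathcal I_q}$ consists of the columns of $Z$ in group $q$.

For $J=1$, minimizing $\|F^{-1}Y-\mathbf 1u^\top\|_F^2-\ell\|u\|^2$ over $u$ shows that admissibility is equivalent to (4).

For $k\in\mathcal I_q$, stack the $k$th entry of $u_q$ and the $k$th columns of $E_1,\dots,E_J,Z$ into a vector $h_k$. The constraints (7) and the forms considered below are linear in the $J$ matrices $\sum_{k\in\mathcal I_q}h_kh_k^\top$. Each of these matrices has a finite Gram factorization. Square-summable arrays with countably many columns can therefore be replaced by finite ones.

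Given quadratic forms $Q_1,\dots,Q_n$ on $\mathbb R^2$, write

$$Q(y,z)=\sum_rQ_{\operatorname{type}(r)}(y(r),z(r)),\qquad Q(Y,Z)=\sum_{i,k}Q_i(Y_{ik},Z_{ik})$$

for functions on row vertices and for arrays with $n$ rows, respectively.

**Theorem 5** *In the free model, $Q$ is nonnegative on $\mathcal S\times\mathcal S^\perp$ if and only if it is nonnegative on all admissible pairs.*

*Proof* Assume first that $Q$ is nonnegative on admissible pairs. Let $y=Tu$ and $T^*z=0$. Create one array column for each column vertex of type $q$ and place it in $\mathcal I_q$. Its $n$ positions correspond to the $n$ children of the vertex. For each row root of type $i$, add a column to $\mathcal I_1$ whose $i$th position corresponds to that root and whose other entries are zero. Let $Y$ and $Z$ record $y$ and $z$ in these positions.

Let $u_q$ be the restriction of $u$ to type $q$, extended by zero to the other columns. At the position of a row vertex, let $E_q$ be the sum of $u$ over its $\ell_q$ children of type $q$. Then $Y_q$ records $Tu_q$, so $\langle Y_q,Z\rangle=0$. The first inequality in (7) follows from the Cauchy–Schwarz inequality.

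If a column vertex of type $q$ has a parent $r$ of type $i$, then $T^*z=0$ says that the corresponding entry of $\mathbf 1^\top F_qZ$ is $-f_{q,i}z(r)$. Each $r$ has $\ell_q$ such children, which gives the second inequality. Hence $Q(y,z)=Q(Y,Z)\ge0$.

Conversely, assume that $Q\ge0$ on $\mathcal S\times\mathcal S^\perp$. Add a small positive multiple of the identity to each $Q_i$; it can be sent to zero at the end. Since $T$ is bounded below, $(u,z)\mapsto Q(Tu,z)$ is then coercive on $\{T^*z=0\}$. On a tree with a column root $o$ of type $q$, define

$$\Gamma_q(\xi,\zeta)=\min\{Q(Tu,z):\ u(o)=\xi,\ T^*z=-\zeta e_o\}.$$

The constraints are feasible because $T^*$ is onto on each tree. By coercivity, the minimizer is unique and linear in $(\xi,\zeta)$. Thus

$$\Gamma_q(\xi,\zeta)=\beta_q\xi^2+2\chi_q\xi\zeta+\nu_q\zeta^2.$$

Taking $\zeta=0$ shows that $\beta_q\ge0$. If $\xi=0$, deleting $o$ leaves $n$ trees with row roots and does not change $Tu$. Each of them is a copy of a component of the forest, and $T^*z=0$ on each. Hence $\nu_q\ge0$.

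Now choose $\xi\in\mathbb R$ and $x_1,\dots,x_J,z\in\mathbb R^n$. Assign $\xi$ to $o$ and $z_i$ to its $i$th child. At every grandchild of type $p$ below that child, attach the minimizer for $\Gamma_p(x_{p,i}/\ell_p,\,f_{p,i}z_i)$. The equation $T^*z=0$ then holds at all column vertices except $o$, where the value is $\mathbf 1^\top F_qz$. By minimality,

$$\Gamma_q(\xi,-\mathbf 1^\top F_qz)\le Q\Big(\xi F_q\mathbf 1+\sum_pF_px_p,\ z\Big)+\sum_p\Big(\frac{\beta_p}{\ell_p}\|x_p\|^2+2\chi_px_p^\top F_pz+\nu_p\ell_p\|F_pz\|^2\Big).$$

Apply this inequality to each column of an admissible pair, with $q$ the group of that column, and sum. This yields

$$Q(Y,Z)\ge\sum_q\Big[\beta_q\Big(\|u_q\|^2-\frac{\|E_q\|_F^2}{\ell_q}\Big)+\nu_q\big(\|\mathbf 1^\top F_qZ_{\mathcal I_q}\|^2-\ell_q\|F_qZ\|_F^2\big)-2\chi_q\langle Y_q,Z\rangle\Big].$$

The right-hand side is nonnegative by (7). □

Theorem 5 allows cross terms between $y\in\mathcal S$ and $z\in\mathcal S^\perp$. These are the terms that the preconditioner (1) discards.

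## 4 Condition number of the low-rank preconditioner

We first treat an arbitrary subspace and then the filtered random one. Let $\theta_{\min}$ and $\theta_{\max}$ be the infimum and supremum of $\langle x,Ax\rangle/\langle x,Px\rangle$, so that $\kappa_P=\theta_{\max}/\theta_{\min}$.

### 4.1 Arbitrary subspaces

Let $\mathcal S$ be closed, nonzero and proper, and put

$$b_{\mathcal S}=\|A^{1/2}(I-\hat\Pi)\|^2,\qquad a_{\mathcal S}=\|A^{-1/2}(I-\hat\Pi)\|^{-2}.$$

The quantity $\|A\|/a_{\mathcal S}$ is the weak approximation constant used in [8]. With $\hat\Pi'$ the projector onto $A^{1/2}\mathcal S$, define

$$\Phi=\hat\Pi'+\alpha^{-1}A^{1/2}(I-\hat\Pi)A^{1/2},\qquad H=\begin{bmatrix}A^{1/2}\hat\Pi A^{-1/2}\\\sqrt\alpha\,(I-\hat\Pi)A^{-1/2}\end{bmatrix}.$$

**Lemma 6** *For matrices and for the free model, $\theta_{\max}=\|\Phi\|$ and $\theta_{\min}^{-1}=\|H\|^2$. Moreover,*

$$\max\Big\{1,\frac{b_{\mathcal S}}\alpha\Big\}\le\theta_{\max}\le1+\frac{b_{\mathcal S}}\alpha,\qquad\frac\alpha{a_{\mathcal S}}\le\frac1{\theta_{\min}}\le\frac{\alpha+b_{\mathcal S}}{a_{\mathcal S}}.$$

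*Proof* If $R$ is an isometry onto $\mathcal S$, then $P^{-1}=R(R^*AR)^{-1}R^*+\alpha^{-1}(I-\hat\Pi)$. Hence $\Phi=A^{1/2}P^{-1}A^{1/2}$, while $H^*H=A^{-1/2}PA^{-1/2}$. This proves both identities.

The two summands of $\Phi$ are positive semidefinite, with norms $1$ and $b_{\mathcal S}/\alpha$. The lower block of $H$ has squared norm $\alpha/a_{\mathcal S}$. The upper block is an idempotent $E\ne0,I$. Such an operator satisfies $\|E\|=\|I-E\|$ [24], and $\|I-E\|^2\le b_{\mathcal S}/a_{\mathcal S}$. □

**Proposition 7** *Let $\Pi$ project onto a nonzero invariant subspace of $A$, and let the eigenvalues on its complement lie in $[a,b]\subset(0,\infty)$.*

*(i) Let $\alpha\in[a,b]$, and let $s,\gamma,\tau$ be as in (2). If $\tau_*:=s\sqrt{(\alpha+\|A\|)/\gamma}<1$, then*

$$\kappa_P\le\Big(\frac{1+\tau_*}{1-\tau_*}\Big)^2\frac ba.$$

*This statement implies (2).*

*(ii) Let $\lambda_n\le a\le b\le\lambda_1$ and $\|(I-\hat\Pi)\Pi\|\le s\le1$, where the ranks may differ. For $\alpha=b+s^2(\lambda_1-b)$,*

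$$\kappa_P\le4\big(b+s^2(\lambda_1-b)\big)\Big(\frac1a+s^2\Big(\frac1{\lambda_n}-\frac1a\Big)\Big).$$

*No choice of $\alpha$ improves this bound by more than a factor of four in the worst case.*

*Proof* For (i), let $P_*$ be (1) with $\Pi$ in place of $\hat\Pi$. Then $P_*\succeq\gamma I$, and $P_*^{-1}A$ has spectrum in $[a/\alpha,b/\alpha]$. The norm $\|x\|_P$ is the length of $(A^{1/2}\hat\Pi x,\sqrt\alpha(I-\hat\Pi)x)$. Replacing $\hat\Pi$ by $\Pi$ moves this vector by at most $s\sqrt{\alpha+\|A\|}\,\|x\|\le\tau_*\|x\|_{P_*}$. Thus

$$(1-\tau_*)^2P_*\preceq P\preceq(1+\tau_*)^2P_*,$$

which gives the bound. Since $\gamma\le\|A\|$, we have $2\tau_*\le\tau$. Now (2) follows from $(\frac{1+x}{1-x})^2\le\frac{1+2x}{1-2x}$ for $0\le x<\frac12$.

For (ii), use $A\preceq bI+(\lambda_1-b)\Pi$ and $A^{-1}\preceq a^{-1}I+(\lambda_n^{-1}-a^{-1})\Pi$. These show that the two factors in parentheses bound $b_{\mathcal S}$ and $1/a_{\mathcal S}$, and Lemma 6 gives the claim.

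Both factors are attained for $A=\operatorname{diag}(\lambda_1,b,a,\lambda_n)$, $\Pi=\operatorname{diag}(1,0,0,1)$, and $\mathcal S^\perp$ spanned by $(s,\sqrt{1-s^2},0,0)$ and $(0,0,\sqrt{1-s^2},s)$. Lemma 6 gives $\kappa_P\ge b_{\mathcal S}/a_{\mathcal S}$ for every $\alpha$. □

The gap between the bounds in Lemma 6 cannot be closed using $a_{\mathcal S}$ and $b_{\mathcal S}$ alone. An invariant subspace gives $\kappa_P=b_{\mathcal S}/a_{\mathcal S}$ for $\alpha\in[a_{\mathcal S},b_{\mathcal S}]$. For $n=2$, the trace and determinant of $P^{-1}A$ give instead $\kappa_P+2+1/\kappa_P=(\alpha+b_{\mathcal S})^2/(\alpha a_{\mathcal S})$.

### 4.2 Filtered random subspaces

**Definition 8** Let $t_-=t_-(\alpha)$ and $t_+=t_+(\alpha)$ be the infimum and supremum of the quotient (3) over all nonzero admissible pairs.

After normalizing the denominator of (3), both numbers are values of semidefinite programs in the $J$ Gram matrices of Section 3.2, with $3J+1$ scalar constraints.

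**Lemma 9** *In the free model, $\theta_{\min}=t_-$ and $\theta_{\max}=t_+$. With $b_0=\min\{\lambda_1,5\bar b/\rho\}$,*

$$\max\Big\{1,\frac{\bar b}\alpha\Big\}\le t_+\le1+\frac{b_0}\alpha,\qquad\frac\alpha{\bar a}\le\frac1{t_-}\le\frac{5(\alpha+b_0)}{\rho\,\bar a}.\tag{8}$$

*Proof* The first claim is Theorem 5 applied to the forms $Q_i(y,z)=\pm[\lambda_i(y+z)^2-t(\lambda_iy^2+\alpha z^2)]$, for all real $t$.

Lemma 3(d) gives $b_{\mathcal S}\ge\bar b$ and $1/a_{\mathcal S}\ge1/\bar a$. If $z\in\mathcal S^\perp$, then $V^{-1/2}z\in\ker G^*$, so $\|V^{-1/2}z\|^2\le\frac5\rho\|z\|^2$ by Lemma 3(b). Together with $\|A\|=\lambda_1$, this gives $b_{\mathcal S}\le b_0$ and $1/a_{\mathcal S}\le5/(\rho\bar a)$. Lemma 6 now yields (8). □

We can now state the main result.

**Theorem 10** *Let $A$ be SPD, and let $P$ be built from Gaussian sketches and fixed nonvanishing filters as in Section 2.1. There is an absolute constant $C$ with the following property. If*

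$$\varepsilon:=\frac C{\rho^4}\Big(\frac{\log^3n}{\ell_0}\Big)^{1/4}\le1,$$

*then, with probability at least $1-1/n$, simultaneously for all $\alpha>0$,*

$$\Big|\frac{\theta_{\max}}{t_+}-1\Big|\le\varepsilon,\qquad\Big|\sqrt{\frac{t_-}{\theta_{\min}}}-1\Big|\le\varepsilon\sqrt{t_+}.\tag{9}$$

*On this event, whenever $\varepsilon\sqrt{t_+}\le1$,*

$$\Big|\frac{\kappa_P}{t_+/t_-}-1\Big|\le7\varepsilon\sqrt{t_+}.\tag{10}$$

*Proof* Let $M=30\rho^{-2}$, and choose $C$ so that $\varepsilon=80M^2\delta$. Then $M\le1/(16\delta)$. We apply Lemma 2 to

$$X_+=\begin{bmatrix}K&0\\0&-K'\end{bmatrix},\qquad X_-=\begin{bmatrix}0&K\\K&0\end{bmatrix}.$$

Their free models have inverses of norm at most $M$ by Lemma 3(c). We have $\mathbb EGG^\top=W\preceq I$ and $\mathbb EG^\top G=I$, and likewise for $G'$, so $\sigma(X_\pm)=1$. Each Gaussian variable occurs in four entries of $X_\pm$, with coefficients of modulus at most $\ell_0^{-1/2}$. Different variables occupy different entries, so $v(X_\pm)\le2/\sqrt{\ell_0}$.

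We first treat $\theta_{\max}$. Put $\tan^2\varphi=\bar b/\alpha$. By (5) and its primed version,

$$\cos^2\!\varphi\ \Phi=\cos^2\!\varphi\ I+BX_+^{-1}B^\top,\qquad B=\big[\sin\varphi\,(\Lambda V/\bar b)^{1/2},\ 0,\ \cos\varphi\,V'^{1/2},\ 0\big].$$

The coefficients have norm at most one and are 1-Lipschitz in $\varphi$. Lemmas 2, 6 and 9 give

$$|\theta_{\max}-t_+|\le\frac\varepsilon2\Big(1+\frac{\bar b}\alpha\Big)\le\varepsilon t_+.$$

We next treat $\theta_{\min}$. Put $h_0^2=\max\{1,\bar b/\bar a\}$, $h^2=h_0^2+\alpha/\bar a$ and $\cos\varphi=h_0/h$. By (5), $H/h=D_0+D_1(K^{-1})_{11}D_2$, where

$$D_0=\begin{bmatrix}h_0^{-1}\cos\varphi\ I\\0\end{bmatrix},\qquad D_1=\begin{bmatrix}-h_0^{-1}\cos\varphi\,(\Lambda V/\bar a)^{1/2}\\\sin\varphi\ V^{1/2}\end{bmatrix},\qquad D_2=(\bar aV\Lambda^{-1})^{1/2}.$$

These matrices also have norm at most one and are 1-Lipschitz in $\varphi$. With $B=\operatorname{blkdiag}([D_1\ 0],[D_2\ 0])$,

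$$\frac1h\begin{bmatrix}0&H\\H^\top&0\end{bmatrix}=\begin{bmatrix}0&D_0\\D_0^\top&0\end{bmatrix}+BX_-^{-1}B^\top.$$

The left-hand side has norm $\|H\|/h$. By (8), $h^2\le2t_+/t_-$. Lemmas 2, 6 and 9 therefore give

$$|\theta_{\min}^{-1/2}-t_-^{-1/2}|\le\frac\varepsilon2h\le\varepsilon\sqrt{t_+/t_-}.$$

A union bound proves (9). Finally, (10) follows from $t_+\ge1$ and $(1+x)^3-1\le7x$ for $0\le x\le1$. □

By (8), $t_+\le2$ for $\alpha\ge b_0$. In that range the relative error depends only on $\rho$, $\ell_0$ and $n$. Since (9) holds for all $\alpha$ at once, $\alpha$ may also be chosen from the computed Ritz values.

**Remark 11** Some oversampling hypothesis is necessary. Take $J=1$, $n=2\ell$, $\alpha=1$, $\Lambda=\operatorname{blkdiag}(I,\omega^{-3}I)$ and $F=\operatorname{blkdiag}(I,\omega I)$. Split $\Omega$ into square blocks $\Omega_{\rm t}$ and $\Omega_{\rm b}$. By Lemma 6, $1\le a_{\mathcal S}\kappa_P\le4$, and

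$$1/a_{\mathcal S}\sim\omega\,\|\Omega_{\rm t}\Omega_{\rm b}^{-1}\|^2\qquad(\omega\to\infty).$$

With high probability, this squared norm is within constant factors of $\ell/\sigma_{\min}(\Omega_{\rm b})^2$. The variable $\ell\,\sigma_{\min}(\Omega_{\rm b})^2$ has a limit law with positive density on $(0,\infty)$ [25]. Hence $\kappa_P$ does not concentrate around any deterministic value in this example.

## 5 Implementation

Let $p_m$ be the Chebyshev polynomial of degree $m$ transplanted to $[a,b]$, so that $|p_m|\le1$ there. Algorithm 1 of [4] corresponds to $J=1$ and $f_1=p_m$. Their two-stage Algorithm 2 corresponds to $J=2$, $f_1(\lambda)=\lambda$ and $f_2=p_m$. Theorem 10 covers the two-stage method when the interval is fixed beforehand or estimated from an independent pilot sketch. It does not cover reusing $\Omega_1$ for that estimate.

### 5.1 Sketch sizes

The ratio $\rho$ is bounded below when the sketches are larger than the amplified sets and smaller than the filtered bulk.

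**Lemma 12** *Let $\mathcal O$ be a set of at most $\ell_q/2$ indices, and suppose that $\Sigma:=\sum_{i\notin\mathcal O}f_{q,i}^2\ge2\ell\max_{i\notin\mathcal O}f_{q,i}^2$. Then*

$$\operatorname{tr}(W_qV)\ge\frac{\ell_q}4,\qquad\frac{\ell_q}{2\Sigma}\le\eta_q\le\frac{2\ell_q}\Sigma.$$

*Proof* Put $\Sigma_V=\sum_{i\notin\mathcal O}f_{q,i}^2V_i$. Since $\sum_i(1-V_i)=\ell$, we have $\Sigma/2\le\Sigma_V\le\Sigma$. Since $W_q\preceq I$ and $\operatorname{tr}W_q=\ell_q$, we have $\ell_q/2\le\eta_q\Sigma_V\le\ell_q$. This bounds $\eta_q$. By the Cauchy–Schwarz inequality, $\operatorname{tr}(W_qV)\ge\eta_q\Sigma_V^2/\Sigma\ge\ell_q/4$. □

For $f_q=p_m$, the lemma applies to both the primed and the unprimed filter if

$$\#\{i:\lambda_i\notin[a,b]\}\le\frac{\ell_q}2,\qquad\sum_{\lambda_i\in[a,b]}\lambda_i\,p_m(\lambda_i)^2\ge2\ell b.\tag{11}$$

For $f_q(\lambda)=\lambda$, it applies to both if at most $\ell_q/2$ eigenvalues exceed some $b'>0$ and $\sum_{\lambda_i\le b'}\lambda_i^3\ge2\ell b'^3$. If every sketch meets its condition, then $\rho\ge1/4$. Neither condition involves a spectral gap.

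### 5.2 Polynomial degree

**Corollary 13** *Let $J=1$, and let $f_1=p_m$ be nonzero on the spectrum. Assume (11), $\lambda_1\le b=\alpha$, and $\ell\ge C\log^3n$ with $C$ sufficiently large. Put*

$$\Sigma=\sum_{\lambda_i\in[a,b]}p_m(\lambda_i)^2,\qquad a_*=\min_i\lambda_i\Big(1+\frac\ell\Sigma\,p_m(\lambda_i)^2\Big).$$

*With probability at least $1-1/n$, and with an absolute implied constant,*

$$\kappa_P=\Big(1+O\big((\log^3n/\ell)^{1/4}\big)\Big)\frac{t_+}{t_-}\qquad\text{and}\qquad\frac b{4a_*}\le\kappa_P\le\frac{240\,b}{a_*}.$$

*Proof* Lemma 12 gives $\rho\ge1/4$ and $a_*/2\le\bar a\le2a_*$. By (8), $t_+\le2$ and $b/(2a_*)\le t_+/t_-\le160\,b/a_*$. Apply (10), whose right-hand side is at most $1/2$ when $C$ is large. □

Under these assumptions, $\kappa_P=O(b/a)$ exactly when $a_*$ is at least a constant multiple of $a$. Since $\Sigma\le n$, it suffices that

$$p_m(\lambda_i)^2\ge\frac n\ell\cdot\frac a{\lambda_i}\qquad\text{for all }\lambda_i<a/2.$$

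Eigenvalues in $[a/2,a)$ need no amplification. By comparison, forcing $\tau<1$ with the Chebyshev angle bound of [4, Theorem 7] requires $p_m(\lambda_i)^2$ of order at least $(n/\ell)\kappa_2(A)^2$ at every captured eigenvalue.

### 5.3 The scalar parameter

For an exact invariant subspace, every $\alpha\in[a,b]$ gives $\kappa_P\le b/a$. Formula (4) shows that this can fail for an oversampled sketch at every degree.

Let $a$ and $b$ each have multiplicity $n_0\ge3\ell$, with indicator vectors $\mathbf 1_a$ and $\mathbf 1_b$. Let the other eigenvalues, at most $\ell/2$ of them, lie below $a$. Since $|p_m(a)|=|p_m(b)|=1$, the pair

$$Y=[\mathbf 1_a+\mathbf 1_b,\ 0],\qquad Z=[\mathbf 1_a-\mathbf 1_b,\ \mathbf 1_a]$$

satisfies (4) and gives $t_-\le5a/b$. The pair $(0,\mathbf 1_b)$ gives $t_+\ge b/\alpha$. Condition (11) holds as well. For fixed $a,b,\alpha$ and $\ell/\log^3n\to\infty$, Theorem 10 yields

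$$\kappa_P\ge(1-o(1))\frac{b^2}{5a\alpha}$$

with high probability. The choice $\alpha=\sqrt{ab}$ thus gives order at least $(b/a)^{3/2}$. With $\alpha=b$, Corollary 13 gives order at most $b/a$ once $m$ is large.

## 6 Conclusion

For oversampled Gaussian sketches of size much larger than $\log^3n$, and for bounded $t_+$, the condition number of the preconditioner (1) is given to leading order by two semidefinite programs. The result needs neither a spectral gap nor an accurate invariant subspace. For arbitrary subspaces, Proposition 7 strengthens the original estimate with explicit constants. The analysis assumes exact arithmetic, and no numerical experiments are reported. We have not computed the constant in Theorem 10 and do not claim that its error rate is optimal.

## References

[1] Greenbaum, A.: Iterative Methods for Solving Linear Systems. SIAM, Philadelphia (1997)

[2] Nicolaides, R.A.: Deflation of conjugate gradients with applications to boundary value problems. SIAM J. Numer. Anal. **24**, 355–365 (1987)

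[3] Golub, G.H., Ruiz, D., Touhami, A.: A hybrid approach combining Chebyshev filter and conjugate gradient for solving linear systems with multiple right-hand sides. SIAM J. Matrix Anal. Appl. **29**, 774–795 (2007)

[4] Dong, Z., Jiang, Y., Ng, M., Ciaramella, G., Yin, J.: Chebyshev-filtered randomized low-rank preconditioners for symmetric positive definite linear systems. MOX-Report 53/2026, Politecnico di Milano (2026)

[5] Giraud, L., Gratton, S.: On the sensitivity of some spectral preconditioners. SIAM J. Matrix Anal. Appl. **27**, 1089–1105 (2006)

[6] Diouane, Y., Gürol, S., Mouhtal, O., Orban, D.: Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems. arXiv:2610.28808 (2026)

[7] Elzayyadi, H., Tabeart, J.M.: The influence of the cluster point on rounding errors and sensitivity in the spectral limited-memory preconditioner. arXiv:2609.27652 (2026)

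[8] Kahl, K., Rittich, H.: The deflated conjugate gradient method: Convergence, perturbation and accuracy. Linear Algebra Appl. **515**, 111–129 (2017)

[9] Frangella, Z., Tropp, J.A., Udell, M.: Randomized Nyström preconditioning. SIAM J. Matrix Anal. Appl. **44**, 718–752 (2023)

[10] Balabanov, O., Ju, C., He, K., Jeendgar, A., Mahoney, M.W.: Preconditioning via randomized range deflation (RandRAND). arXiv:2509.19747 (2025)

[11] Witten, R., Candès, E.: Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds. Algorithmica **72**, 264–281 (2015)

[12] Epperly, E.N., Webber, R.J.: Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096 (2026)

[13] Dereziński, M., Liang, F., Liao, Z., Mahoney, M.W.: Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653 (2020)

[14] Akhtiamov, D., Ghane, R., Hassibi, B.: A precise performance analysis of the randomized singular value decomposition. arXiv:2510.06490 (2025)

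[15] Wang, C., Townsend, A.: Beyond singular value gaps in randomized subspace approximation. arXiv:2603.01191 (2026)

[16] Bandeira, A.S., Boedihardjo, M.T., van Handel, R.: Matrix concentration inequalities and free probability. Invent. Math. **234**, 419–487 (2023)

[17] Bandeira, A.S., Cipolloni, G., Schröder, D., van Handel, R.: Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453 (2024)

[18] Haagerup, U., Thorbjørnsen, S.: A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. Ann. of Math. **162**, 711–775 (2005)

[19] Yin, S.: Non-commutative rational functions in strong convergent random variables. Adv. Oper. Theory **3** (2018)

[20] Lehner, F.: Computing norms of free operators with matrix coefficients. Amer. J. Math. **121**, 453–486 (1999)

[21] Parmaksiz, E., van Handel, R.: Computing extreme singular values of free operators. Preprint (2025)

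[22] Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, vol. 1317, pp. 84–106. Springer, Berlin (1988)

[23] Boffi, D., Brezzi, F., Fortin, M.: Mixed Finite Element Methods and Applications. Springer, Heidelberg (2013)

[24] Szyld, D.B.: The many proofs of an identity on the norm of oblique projections. Numer. Algorithms **42**, 309–323 (2006)

[25] Edelman, A.: Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. **9**, 543–560 (1988)
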